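# Short Proofs of the Classical and Relaxed Indexability Criteria for Partially Observable Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a restless multi-armed bandit whose arms are $K$-state Markov chains, each observed only when activated. Liu (2025) characterized both the classical and the relaxed indexability of this model and obtained an approximate Whittle index in closed form. We give short, self-contained proofs of these results at full strength. The classical criterion follows by taking the right derivative of the dynamic equation, with no finite-horizon approximation and no limit of policies. The relaxed criterion and the index follow from one geometric series over the activation times, which also reduces the index to a ratio $zB'/z\mathbf 1$. As an application, we show that $1/2$ is the largest discount factor that guarantees either form of indexability.

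## 1. Introduction

Bandit problems go back to Thompson (1933). They ask how to share a limited resource among random processes when using a process yields both reward and information. An index policy scores each process separately and serves those with the highest scores. This paper concerns the theorems that decide when such a score is well defined.

### 1.1. From Gittins Index to Whittle Index

Gittins (1979) showed that an index policy is optimal when one arm is played at a time and idle arms do not move. For the restless multi-armed bandit (RMAB), where idle arms do move, Whittle (1988) offered each arm a subsidy for staying passive. The index of a state is the least subsidy at which passivity is optimal there. This is meaningful only under *indexability*: a larger subsidy must never turn a passive state into an active one.

### 1.2. Partial Observability

If an arm is seen only when activated, its state for decision making is a probability vector. Liu and Zhao (2010) proved indexability for two hidden states. For $K$ hidden states, Liu (2025) established two characterizations. Theorem 1 of that paper characterizes indexability through passive times, and yields indexability for discount factors up to $1/2$ (Theorem 2). Theorem 3 characterizes *relaxed indexability*, in which a threshold policy replaces the optimal one, and gives the resulting index.

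### 1.3. Main Results

We reprove all three theorems under their original numbers, without any lemma of Liu (2025).

First, we prove Theorem 1. Its substance is that the right derivative of the value in the subsidy is the passive time of an optimal policy. The original proof obtains convexity by finite-horizon induction and a limit. It then extracts the policy by a diagonal argument from policies that are optimal at nearby subsidies. We write the policy down directly: take an optimal action, and break ties by the right derivative. Theorem 2 is a separate one-line estimate.

Second, we prove Theorem 3. The original proof sets up $2K$ linear equations, treats their solvability by the Perron–Frobenius theorem and the Jordan form, and then eliminates the unknowns. We sum the rewards over successive activations. This gives a single identity that contains both the criterion and the index.

Last, we apply the shorter formula to the verification of relaxed indexability, which Liu (2025) left open. It holds for every arm exactly when the discount factor is at most $1/2$, and the same bound is sharp in Theorem 2. Theorems 1–3 do not depend on this application. We do not revisit the list of first crossing times for $K=3$ in the e-companion of Liu (2025).

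### 1.4. Related Work

Reading the passive time as a slope goes back to Whittle (1988) and is central in Liu and Zhao (2010). For imperfect observations, see Liu, Weber and Zhang (2024) and Liu, Jia, Zhang and Ding (2025). The latter uses a recursion for the passive time after identifying it with the derivative. Our proof runs in the opposite direction and obtains the identification from the recursion.

The shortest alternative we know for the derivative formula is an envelope theorem (Danskin 1966, Milgrom and Segal 2002). That route needs a compact topology on policies, continuity of reward and passive time in that topology, and a limit of maximizers inside the envelope theorem. We need only the right derivative of the maximum of two functions. The ingredients are standard. Breaking ties by a second optimality equation is familiar from Veinott (1969). Derivatives of value functions are studied for finite models by Feinberg and He (2026). Meshram, Krishna and Kaza (2026) use one-sided derivatives in the subsidy to obtain sufficient conditions for indexability when $K=3$. Our estimate for Theorem 2 is the usual one; see Akbarzadeh and Mahajan (2022) for related finite-state conditions.

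The view of an index as marginal reward divided by marginal work is due to Niño-Mora (2001, 2007). Trading the subsidy for an activation charge is also standard, as is the fact that the advantage of activation under a fixed policy is affine in the charge (see, e.g., Gast, Gaujal and Khun 2023). Our proof of Theorem 3 applies these ideas to the sequence of observed hidden states. The recent extension by Liu and Jia (2026) quotes that theorem with the index in its original long form.

## 2. RMAB Formulation and Classical Indexability

Both notions of indexability are defined arm by arm, so we consider a single arm throughout.

### 2.1. The Belief State

The hidden state $S(t)\in\{0,\dots,K-1\}$ is a Markov chain, unaffected by the actions, whose transition matrix $\mathbf P$ has rows $p_0,\dots,p_{K-1}$. Irreducibility is not assumed. The rewards form a row vector $B$ with $0=B_0\le\dots\le B_{K-1}$, and the discount factor is $\beta\in(0,1)$. A prime denotes transposition, and $\mathbf 1$ is the column of ones.

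In slot $t\ge1$, the active action $u(t)=1$ reveals $S(t)$ and pays $B_{S(t)}$. The passive action $u(t)=0$ reveals nothing and pays the subsidy $m\in\mathbb R$. Policies may be randomized and may depend on the whole observed history.

The belief $\omega(t)$ is the conditional law of $S(t)$ given the past, a row vector in the simplex $\mathbb X$. From belief $x$, the expected next value of a function $\varphi$ under the two actions is
$$
E_1\varphi(x)=\sum_i x_i\,\varphi(p_i),\qquad E_0\varphi(x)=\varphi(x\mathbf P). \tag{1}
$$
Each belief has finitely many successors, so no question of measurability arises.

### 2.2. Definition of Indexability

For a policy $\pi$ started at $x$, put
$$
R^\pi(x)=\mathbb E_\pi\sum_{t\ge1}\beta^{t-1}u(t)B_{S(t)},\qquad
D^\pi(x)=\mathbb E_\pi\sum_{t\ge1}\beta^{t-1}(1-u(t)). \tag{2}
$$
The *passive time* $D^\pi(x)$ lies in $[0,1/(1-\beta)]$. The value function is
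$$
V_m(x)=\sup_\pi\,\{R^\pi(x)+mD^\pi(x)\}, \tag{3}
$$
and it is bounded in $x$. Conditioning on the first action and observation gives the dynamic equation
$$
V_m(x)=\max_{u\in\{0,1\}}V_m(x;u),\qquad
V_m(x;u)=u\,xB'+(1-u)m+\beta E_uV_m(x). \tag{4}
$$
Let $\Delta_\omega(m)=V_m(\omega;0)-V_m(\omega;1)$. The *passive set* is $\mathcal P(m)=\{\omega:\Delta_\omega(m)\ge0\}$, and the *decision boundary* is $C(m)=\{\omega:\Delta_\omega(m)=0\}$.

**Definition 1** (Whittle 1988). The arm is *indexable* if $\mathcal P(m)$ grows monotonically from $\emptyset$ to $\mathbb X$ as $m$ runs from $-\infty$ to $+\infty$.

### 2.3. The Equivalent Condition

Write $\partial^+$ for the right derivative in $m$.

**Theorem 1** (Liu 2025).

*(a) For every $m$ and $\omega$, the policies attaining $V_m(\omega)$ have a largest passive time $D_m(\omega)$. The right derivative of the value exists, and*
$$
\partial^+V_m(\omega)=D_m(\omega). \tag{5}
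$$

*(b) The arm is indexable if and only if, for every $m_0$ and every $\omega\in C(m_0)$,*
$$
\partial^+V_{m_0}(\omega;0)\ge\partial^+V_{m_0}(\omega;1), \tag{6}
$$
*and, whenever equality holds in (6), there is an $\varepsilon>0$ such that*
$$
V_m(\omega;0)\ge V_m(\omega;1)\quad\text{for all }m\in(m_0,m_0+\varepsilon). \tag{7}
$$

See Section EC.1 for the proof.

**Remark.** The proof gives slightly more. For each $m$, one deterministic stationary policy attains $V_m(\omega)$ and $D_m(\omega)$ for all $\omega$ at once.

**Theorem 2** (Liu 2025). *Every arm with $\beta\le1/2$ is indexable.*

See Section EC.2 for the proof.

## 3. Threshold Policies and Relaxed Indexability

Fix a belief $\omega$. The *linearized threshold policy through $\omega$* activates at belief $x$ exactly when $xB'>\omega B'$. All quantities in this section refer to this policy and therefore depend on $\omega$.

### 3.1. The Value Function

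Let $\hat V_m(x)$ and $\hat D(x)$ be the total discounted reward and the passive time of the threshold policy from $x$. Taking action $u$ at $\omega$ and following the policy afterwards earns
$$
\hat V_m(\omega;u)=u\,\omega B'+(1-u)m+\beta E_u\hat V_m(\omega). \tag{8}
$$
Define the first crossing time $L$ and two functions of it:
$$
L(x)=\min\{k\ge0:x\mathbf P^kB'>\omega B'\},\qquad
f(x)=\frac{1-\beta^{L(x)}}{1-\beta},\qquad
g(x)=\beta^{L(x)}x\mathbf P^{L(x)}.
$$
If there is no crossing, set $L(x)=\infty$, $f(x)=1/(1-\beta)$ and $g(x)=0$.

Let $F$ be the column with entries $f(p_i)$, and let $G$ be the matrix with rows $g(p_i)$. Since $G$ is nonnegative with row sums at most $1$, the following series converges:
$$
H=\sum_{k\ge0}(\beta G)^k=(I-\beta G)^{-1},\qquad
z=\bigl(\omega-\beta g(\omega\mathbf P)\bigr)H. \tag{9}
$$

### 3.2. The Criterion and the Approximate Whittle Index

**Definition 2** (Liu 2025). The arm satisfies *relaxed indexability* if, for every $\omega$, exactly one $m$ solves $\hat V_m(\omega;1)=\hat V_m(\omega;0)$. This $m$ is the *approximate Whittle index* $\hat W(\omega)$.

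**Theorem 3** (Liu 2025, with (10) and (12) added). *The passive time $\hat D(x)$ is independent of $m$ and equals $d\hat V_m(x)/dm$. Moreover,*
$$
\hat V_m(\omega;1)-\hat V_m(\omega;0)=z\,(B'-m\mathbf 1). \tag{10}
$$
*Relaxed indexability holds if and only if, for every $\omega$,*
$$
\beta\sum_i\omega_i\hat D(p_i)\ne1+\beta\hat D(\omega\mathbf P), \tag{11}
$$
*or equivalently $z\mathbf 1\neq0$. In that case*
$$
\hat W(\omega)=\frac{zB'}{z\mathbf 1}, \tag{12}
$$
*which in expanded form is*
$$
\hat W(\omega)=\frac{\omega B'-\beta g(\omega\mathbf P)[I+\beta HG]B'+\beta\omega HGB'}
{1+\beta f(\omega\mathbf P)+\beta[\beta g(\omega\mathbf P)-\omega]HF}. \tag{13}
$$

See Section EC.3 for the proof.

**Remark.**

- The entry $z_i$ is the change in the expected discounted number of activations in hidden state $i$ when the first action is switched from passive to active. The quantities $f$ and $F$ are needed only to recover Liu's expression (13).
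- The proof does not use the shape of the threshold. It applies to any fixed active set, with $L(x)$ the first $k\ge 0$ for which $x\mathbf P^k$ lies in that set. In particular, (12) also gives the $t$-step index of Liu and Jia (2026).

## 4. A Three-State Example

Consider the arm and belief
$$
\mathbf P=\begin{pmatrix}1&0&0\\ \delta&0&1-\delta\\ 0&0&1\end{pmatrix},\qquad
B=(0,b,1),\qquad \omega=(0,a,1-a). \tag{14}
$$
For $\beta=4/5$, $\delta=1/4$, $b=1/2$ and $a=5/16$, formula (9) gives $z=(-1,5,-4)/16$. Hence $z\mathbf 1=0$ and $zB'=-3/32$. By (10), no subsidy equalizes the two actions. This family determines the exact range of discount factors.

**Proposition 1.** *If $\beta\le1/2$, every arm satisfies relaxed indexability. For each $\beta\in(1/2,1)$, there is a three-state arm that violates relaxed indexability, and there is one that is not indexable. Both can be chosen with all transition probabilities positive.*

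See Section EC.4 for the proof.

## 5. Conclusion and Future Work

The classical criterion follows from differentiating the dynamic equation, and the relaxed criterion follows from counting activations. By Proposition 1, any guarantee for $\beta>1/2$ must restrict the arm, even when $K=3$. A natural next step is to find conditions on $\mathbf P$ that keep $z\mathbf 1$ positive for all discount factors.

---

# E-Companion: Proofs

## EC.1. Proof of Theorem 1

**(a)** By (3), $V_m(x)$ is a supremum of affine functions of $m$ with slopes in $[0,1/(1-\beta)]$. It is therefore convex and continuous in $m$, with a right derivative in that interval. Fix $m$ and write $d(x)=\partial^+V_m(x)$. The sums in (1) are finite, so
$$
\partial^+V_m(x;u)=1-u+\beta E_ud(x).
$$
Let $\sigma(x)$ be the action with the larger value $V_m(x;u)$. If the two values are equal, let it be an action maximizing $\partial^+V_m(x;u)$.

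The maximum in (4) then has the same value and the same right derivative as its term $u=\sigma(x)$. Indeed, if the two values differ, the larger stays larger near $m$. If they agree, each right difference quotient of the maximum is the maximum of the two quotients. Thus, for every $x$,
$$
\begin{aligned}
V_m(x)&=\sigma(x)\,xB'+(1-\sigma(x))\,m+\beta E_{\sigma(x)}V_m(x),\\
d(x)&=1-\sigma(x)+\beta E_{\sigma(x)}d(x).
\end{aligned}
$$
Iterate each equation $T$ times. This produces the reward and the passive time of the stationary policy $\sigma$ over $T$ slots. The remainders are $O(\beta^T)$ because $V_m$ and $d$ are bounded. Hence
$$
V_m=R^\sigma+mD^\sigma,\qquad d=D^\sigma .
$$
So $\sigma$ is optimal and has passive time $d$.

If $\pi$ is any policy attaining $V_m(\omega)$, then (3) gives $V_{m+\varepsilon}(\omega)\ge V_m(\omega)+\varepsilon D^\pi(\omega)$ for all $\varepsilon>0$. Therefore $D^\pi(\omega)\le d(\omega)$, which proves (a).

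**(b)** The hidden chain ignores the actions. For $m<0$ activation pays strictly more in every slot, so $\mathcal P(m)=\emptyset$. For $m\ge B_{K-1}$ passivity pays at least as much in every slot, so $\mathcal P(m)=\mathbb X$. Only monotonicity is at issue.

If the arm is indexable and $\Delta_\omega(m_0)=0$, then $\Delta_\omega\ge0$ on $[m_0,\infty)$. This gives (6) and (7).

If it is not indexable, then $\Delta_\omega(m_1)\ge0>\Delta_\omega(m_2)$ for some $\omega$ and $m_1<m_2$. Let $m_0$ be the last zero of the continuous function $\Delta_\omega$ in $[m_1,m_2]$. Then $\omega\in C(m_0)$ and $\Delta_\omega<0$ on $(m_0,m_2]$, so $\partial^+\Delta_\omega(m_0)\le0$. Either (6) fails, or it holds with equality and (7) fails. ∎

## EC.2. Proof of Theorem 2

For $\varepsilon>0$, (3) gives $0\le V_{m+\varepsilon}-V_m\le\varepsilon/(1-\beta)$. By (4) and $\beta\le 1/2$,
$$
\Delta_\omega(m+\varepsilon)-\Delta_\omega(m)\ge\varepsilon-\frac{\beta\varepsilon}{1-\beta}\ge0 .
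$$
Hence $\mathcal P(m)$ is nondecreasing in $m$. ∎

## EC.3. Proof of Theorem 3

The threshold policy does not involve $m$. By (2), $\hat V_m$ is therefore affine in $m$ with constant slope $\hat D$.

Start at $\omega$, take action $u$, and then follow the threshold policy. Let $t_k$ be the time of the $k$th activation, or $\infty$ if there is none. Define the row vector $\nu_k$ by
$$
(\nu_k)_i=\mathbb E\bigl[\beta^{t_k-1};\ t_k<\infty,\ S(t_k)=i\bigr].
$$
Then $\nu_1=\omega$ if $u=1$, and $\nu_1=\beta g(\omega\mathbf P)$ if $u=0$.

After an activation reveals $i$, the next one comes $L(p_i)+1$ slots later and reveals a state with law $p_i\mathbf P^{L(p_i)}$. It never comes if $L(p_i)=\infty$. Hence $\nu_{k+1}=\nu_k\,\beta G$, and $\sum_k\nu_k=\nu_1H$. The reward in slot $t$ is $m+u(t)(B_{S(t)}-m)$, so
$$
\hat V_m(\omega;u)=\frac m{1-\beta}+\nu_1H\,(B'-m\mathbf 1).
$$
Subtracting the two cases gives (10).

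The affine function (10) has a unique zero exactly when $z\mathbf 1\ne0$, and that zero is (12). Comparing slopes in (8) and (10) gives
$$
z\mathbf 1=1+\beta\hat D(\omega\mathbf P)-\beta\sum_i\omega_i\hat D(p_i),
$$
so $z\mathbf 1\ne0$ is condition (11).

It remains to match (12) with (13). The numerators agree because $H=I+\beta HG$. For the denominators, multiply $z(I-\beta G)=\omega-\beta g(\omega\mathbf P)$ on the right by $\mathbf 1$ and use $g(x)\mathbf 1=1-(1-\beta)f(x)$. After division by $1-\beta$, this reads
$$
z\mathbf 1+\beta zF=1+\beta f(\omega\mathbf P).
$$
Thus $z\mathbf 1$ is the denominator of (13). ∎

## EC.4. Proof of Proposition 1

*Step 1: the case $\beta\le1/2$.* The column $h=H\mathbf 1$ satisfies $h=\mathbf 1+\beta Gh$ and $1\le h_i\le1/(1-\beta)$. Since $\beta/(1-\beta)\le1$,
$$
z\mathbf 1=\omega h-\beta g(\omega\mathbf P)h\ge\omega h-\beta^{L(\omega\mathbf P)} .
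$$
This is positive if $L(\omega\mathbf P)\ge1$. Otherwise $\sum_i\omega_i\,p_iB'>\omega B'$, so some $i$ with $\omega_i>0$ has $L(p_i)=0$. Then $h_i\ge1+\beta$ and $\omega h>1$, so again $z\mathbf 1>0$.

For the remaining steps let $\beta>1/2$ and use (14). Fix $\delta\in(0,1/3)$ so small that
$$
a_*=\frac{1-\beta}{\beta(1-\beta\delta)}\in(\delta,1).
$$
For any $a\in(\delta,1)$, a suitable $b\in(0,1)$ gives $\omega B'=1-a(1-b)$ any prescribed value in $(1-\delta,1)$. Each belief $x_s=(s,0,1-s)$ is fixed by $\mathbf P$, and
$$
p_0=x_1,\qquad p_1=x_\delta,\qquad p_2=x_0,\qquad \omega\mathbf P=x_{a\delta}.
$$

*Step 2: relaxed indexability fails.* Choose $b$ so that $1-\delta<\omega B'<1-a\delta$ holds at $a=a_*$, and hence for all nearby $a$. Then
$$
L(p_0)=L(p_1)=\infty,\qquad L(p_2)=L(\omega\mathbf P)=0 .
$$
So $H=\operatorname{diag}(1,1,1/(1-\beta))$, and
$$
z\mathbf 1=-\beta a\delta+a+\frac{1-a-\beta(1-a\delta)}{1-\beta}=1-\frac a{a_*}.
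$$
This vanishes and changes sign at $a=a_*$.

*Step 3: indexability fails.* Fix $a\in(a_*,1)$. For $0<m<1$, put $U(s)=V_m(x_s)-m/(1-\beta)$. At $s=0$ and $s=1$ the state is known forever, so $U(0)=(1-m)/(1-\beta)$ and $U(1)=0$. Equation (4) becomes
$$
U(s)=\max\{\beta U(s),\ell_m(s)\},\qquad \ell_m(s)=\frac{1-s-m(1-\beta s)}{1-\beta}.
$$
Hence $U(s)=\max\{0,\ell_m(s)\}$.

Let $m_0=(1-\delta)/(1-\beta\delta)\in(1-\delta,1)$. Then $\ell_m(\delta)=-(m-m_0)/(\beta a_*)$, and $\ell_m$ is affine and strictly decreasing in $s$. So there is an $m_1\in(m_0,1)$, independent of $b$, such that $\ell_m(\delta)\le0<\ell_m(a\delta)$ for $m\in[m_0,m_1]$. On that interval,
$$
\begin{aligned}
\Delta_\omega(m)&=m-\omega B'+\beta\bigl[\ell_m(a\delta)-(1-a)\ell_m(0)\bigr]\\
&=m-\omega B'+\beta a\,\ell_m(\delta)\\
&=m_0-\omega B'+(m-m_0)\Bigl(1-\frac a{a_*}\Bigr).
\end{aligned}
$$
Choose $b$ so that $\omega B'$ is slightly below $m_0$. Then $\Delta_\omega(m_0)>0>\Delta_\omega(m_1)$, and the arm is not indexable.

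*Step 4: positive transition probabilities.* Replace $\mathbf P$ by $\mathbf P_\eta=(1-\eta)\mathbf P+(\eta/3)\mathbf 1\mathbf 1'$ with $\eta>0$ small. For fixed $m$, the value is jointly continuous in the belief and the matrix, being a uniform limit of continuous finite-horizon values. The two strict inequalities of Step 3 therefore persist.

For Step 2, consider the beliefs that give state $0$ probability at least $\delta$. Since $\delta<1/3$, this set is invariant under $\mathbf P_\eta$ and contains its first two rows. On this set $xB'\le1-\delta$, so the two infinite crossing times remain infinite. The two zero crossing times come from strict inequalities and remain zero for $(a,\eta)$ near $(a_*,0)$. Thus $z\mathbf 1$ is continuous in $(a,\eta)$ there. For small $\eta>0$ it still changes sign in $a$, so it has a zero. ∎
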